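\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\PC}{\hat{\mathcal{P}}_{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{d}}

\title{A short proof of valid inference for linear regression\\ on noisy network-linked data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le and Li proposed a regression model whose network effect lies in the leading eigenspace of an imperfectly observed matrix. Their main theorem says that studentized contrasts of the estimated covariate effects are asymptotically standard normal. We give a short proof under weaker perturbation assumptions. It rests on a closed form for the estimator in terms of one residual Gram matrix, and the only perturbation theorem it uses is Weyl's inequality. The proof also shows that the original statement omits a condition needed for estimating the noise variance. We give a counterexample and identify the condition that is necessary and sufficient, so the conclusion is proved in every case in which it is true. For random networks, we show that the eigenspace bound originally used to verify the assumptions is incorrect, and replace it with a bilinear bound. This establishes the claimed validity of inference above degree $\sqrt n$, without a logarithmic factor.
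\end{abstract}

\noindent\textbf{Keywords:} Network-linked data; Partial regression; Spectral projection; Random networks.

\section{Introduction}\label{sec:intro}

Many data sets record a response and covariates for units that are also joined by a network. Linked units tend to behave alike, so a regression for such data should adjust for the network. The adjustment is delicate because the recorded links are usually noisy. The social interaction model of \citet{manski} and the cohesion penalty of \citet{llz} both work with the network as observed. \citet{leli} instead placed the network effect in the leading eigenspace of an unobserved relational matrix, and allowed this eigenspace to intersect the covariate space. Their main result, Theorem~1 of that paper, asserts that the usual studentized statistic for a covariate effect is asymptotically standard normal if the eigenspace is estimated well enough in the directions of the covariates.

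The original proof compares two oblique projections with their population versions. It divides the principal angles between the covariate space and the eigenspace into three groups, and splits the errors into six terms. These are controlled through five lemmas on projections, singular subspaces and matrix power series. Separating the groups requires a lower bound on the smallest nonzero cosine of the angles, which then enters the assumptions.

This paper gives a more direct argument. Once the estimated eigenspace is regressed out of the covariates, the estimator is a truncated inverse of a $p\times p$ Gram matrix applied to the residualized data. Its bias is then an exact sum of two terms, and a one-line inequality controls the truncation. No oblique projections are compared, and the smallest nonzero cosine plays no role.

The shorter proof exposes two errors in the original work. First, Theorem~1 of \citet{leli} is false as printed, because its hypotheses do not make the variance estimator consistent (Example~\ref{exa:variance}). It therefore cannot be proved verbatim. Under weaker hypotheses we prove its conclusion with no further condition when the variance is known, and under a necessary and sufficient condition when the variance is estimated. Second, their Theorem~4, which is used to verify the hypotheses for adjacency matrices, is also false (Proposition~\ref{prop:lower}). We prove that the inference it was meant to justify is valid nonetheless. Table~\ref{tab:compare} summarizes the comparison.

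\begin{table}[h]
\centering
\caption{The original analysis and the present one, in the notation of Sections~\ref{sec:model} to~\ref{sec:random}. The last row takes $p$, $K$ and the principal angles to be fixed.}\label{tab:compare}
\medskip
\begin{tabular}{l|c|c}
\hline
 & \citet{leli} & This paper\\
\hline
Perturbed object & oblique $n\times n$ projections & one $p\times p$ Gram matrix\\
Measure of error & $\|\Delta Z\|$ & $\|Z^T\Delta Z\|$, $\|Z^T\Delta W\|$\\
Lower bound on $\sigma_{r+s}$ & needed & not needed\\
Degree requirement & $d\gg\sqrt{n\log n}$ & $d\gg\sqrt n$\\
\hline
\end{tabular}
\end{table}

Our tools are classical. The closed form is an instance of partial regression \citep{fw,lovell}, and the one-line inequality is the argument behind the $\sin\theta$ theorem of \citet{dk}. The closest earlier use of partial regression in this area that we know of is by \citet{hayes}. They treat low-rank networks in fixed dimension and assume that the covariates and latent positions are linearly independent, so no truncation arises. \citet{wll} extend the model of Le and Li to generalized linear models with known dispersion, and retain its perturbation assumption. \citet{lcl} study projection parameters under a random design. \citet{zyh} analyze a likelihood estimator in a latent space model, and also require the degree to grow faster than $\sqrt n$. For random networks we split a spectral projection into a linear term and a quadratic remainder, as \citet{kl} do for covariance operators.

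Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:generic} states the main theorem, Section~\ref{sec:random} treats random networks, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}. Appendices~\ref{app:projection} and~\ref{app:adjacency} are needed only for Section~\ref{sec:random}.

\section{The network regression model and its estimator}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M_i$ is its $i$th column, $M_{i:j}$ consists of columns $i$ to $j$, and $\col(M)$ is its column space. All quantities may depend on $n$, except the noise level $\sigma>0$ and those called constants. The model and estimator in this section are those of \citet{leli}, whose results we cite by their arXiv numbering.

\subsection{Regression with network effects}

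Let $X\in\bR^{n\times p}$ be a fixed design of rank $p$, and let the columns of $Z$ be an orthonormal basis of $\col(X)$. Let $P$ be a symmetric $n\times n$ relational matrix, and let $W\in\bR^{n\times K}$ hold its $K$ leading orthonormal eigenvectors. Put $\rcal=\col(X)\cap\col(W)$ and $r=\dim\rcal$. The response is
\[
Y=\mu+\epsilon,\qquad \mu=X\beta+\xi+\alpha,\qquad \epsilon\sim \mathcal N(0,\sigma^2I),
\]
where
\begin{equation}\label{eq:ident}
\xi\in\rcal,\qquad X\beta\perp\rcal,\qquad \alpha\in\col(W),\qquad\alpha\perp\rcal .
\end{equation}
Take a full singular value decomposition $Z^TW=U\Sigma V^T$ and set $\tilde Z=ZU$. The singular values are the cosines of the principal angles between $\col(X)$ and $\col(W)$. We write them as
\[
1=\sigma_1=\dots=\sigma_r>\sigma_{r+1}\ge\dots\ge\sigma_{r+s}>0,\qquad \sigma_i=0\ \text{ for } i>r+s.
\]
We assume $r<p$, since otherwise $\beta=0$.

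\subsection{The inference method}

The method is given $K$, $r$ and a symmetric approximation $\hat P$ of $P$, which is nonrandom until Section~\ref{sec:random}. Let $\hat W$ hold the $K$ leading eigenvectors of $\hat P$. Take a full singular value decomposition $Z^T\hat W=\hat U\hat\Sigma\hat V^T$, with decreasing singular values $\hat\sigma_i$ padded by zeros, and define
\[
\hat Z=Z\hat U,\qquad \breve W=\hat W\hat V,\qquad \hat M=(\hat Z_{(r+1):p},\breve W_{(r+1):K}),
\]
\[
\PC=(\hat Z_{(r+1):p},0)(\hat M^T\hat M)^{-1}\hat M^T,\qquad
\hat H=\hat Z_{1:r}\hat Z_{1:r}^T+\hat M(\hat M^T\hat M)^{-1}\hat M^T .
\]
With $\nu=n-p-K+r\ge1$ residual degrees of freedom, the estimators are
\[
\hat\beta=(X^TX)^{-1}X^T\PC Y,\qquad \hat\sigma^2=\|(I-\hat H)Y\|^2/\nu .
\]
Let $\tilde X=X/\sqrt n$ and $\Theta=(\tilde X^T\tilde X)^{-1}$. For a unit vector $\omega\in\bR^p$, the variance of $\omega^T\hat\beta$ is $\sigma^2v_n^2/n$, where $v_n=\|\PC^T\tilde X\Theta\omega\|$. The standardized and studentized statistics are
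\[
T_n^0=\frac{\sqrt n\,\omega^T(\hat\beta-\beta)}{\sigma v_n},\qquad
T_n=\frac{\sqrt n\,\omega^T(\hat\beta-\beta)}{\hat\sigma v_n}.
\]

\section{Generic inference theory for covariate effects}\label{sec:generic}

The first two assumptions are taken from \citet{leli}. We do not need their normalization of the columns of $X$.

\begin{ass}[Scale of the mean]\label{ass:scale}
$\|\mu\|\le C_0\sqrt{np}$ for a constant $C_0$.
\end{ass}

\begin{ass}[Conditioning of the design]\label{ass:design}
The eigenvalues of $\Theta$ lie in $[\rho,1/\rho]$ for a constant $\rho>0$.
\end{ass}

Write $\Pi=WW^T$, $\hat\Pi=\hat W\hat W^T$ and $\Delta=\hat\Pi-\Pi$. Le and Li measure the network error by $\tau_n=\|\Delta Z\|$ and require
\begin{equation}\label{eq:original}
\frac{\tau_n\sqrt{np}}{\min\{(1-\sigma_{r+1})^3,\sigma_{r+s}^3\}}\to0 .
\end{equation}
We use instead
\[
\eta_n=\max\{\|Z^T\Delta Z\|,\|Z^T\Delta W\|\},\qquad \kappa=1-\sigma_{r+1}^2,\qquad
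\delta_n=\eta_n\sqrt{np}/\kappa^{3/2}.
\]

\begin{ass}[Small bilinear perturbation]\label{ass:pert}
$\delta_n\to0$.
\end{ass}

Condition \eqref{eq:original} implies Assumption~\ref{ass:pert}, because $\eta_n\le\tau_n$ and $\kappa\ge1-\sigma_{r+1}$.

Since the noise is Gaussian, the law of $T_n$ is determined by $\nu$ and three numbers: the bias, the standard error, and the length of the mean residual. The first result controls all three.

\begin{prop}[Bias, standard error and mean residual]\label{prop:three}
Suppose Assumptions~\ref{ass:scale} and~\ref{ass:design} hold and $\eta_n\le\kappa/2$. Then $\hat M$ has full column rank, $\hat H$ is an orthogonal projection of rank $n-\nu$, and $\omega^T\hat\beta$ is independent of $\hat\sigma$. Moreover, for a constant $C$ depending only on $C_0$ and $\rho$,
\begin{enumerate}[label=(\alph*)]
\item $\sqrt n\,|\e\,\omega^T\hat\beta-\omega^T\beta|\le C\delta_n$;
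\item $v_n\ge\|\tilde Z_{(r+1):p}^T\tilde X\Theta\omega\|-C\eta_n/\kappa$;
\item $\big|\,\|(I-\hat H)\mu\|^2-\|(I-\hat\Pi)\alpha\|^2\big|\le C\delta_n^2$.
\end{enumerate}
\end{prop}

\begin{thm}[Asymptotic normality of contrasts]\label{thm:main}
Suppose Assumptions~\ref{ass:scale}, \ref{ass:design} and~\ref{ass:pert} hold, and that for a constant $c>0$ and all large $n$,
\begin{equation}\label{eq:contrast}
\|\tilde Z_{(r+1):p}^T\tilde X\Theta\omega\|\ge c .
\end{equation}
Then $T_n^0\tod\mathcal N(0,1)$. Furthermore, $T_n\tod\mathcal N(0,1)$ if and only if
\begin{equation}\label{eq:iff}
\nu\to\infty\qquad\text{and}\qquad \|(I-\hat\Pi)\alpha\|^2/\nu\to0 .
\end{equation}
\end{thm}

Theorem~1 of \citet{leli} asserts $T_n\tod\mathcal N(0,1)$ under Assumptions~\ref{ass:scale} and~\ref{ass:design}, conditions \eqref{eq:original} and \eqref{eq:contrast}, and the requirement $\sqrt{np}\min\{1-\sigma_{r+1},\sigma_{r+s}\}\ge1$. These hypotheses imply ours, so Theorem~\ref{thm:main} proves that assertion whenever it is true.

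The first half of \eqref{eq:iff} follows from $p+K=o(n)$, which Le and Li assume when they analyze $\hat\sigma^2$. The second half asks that the part of the network effect missed by the estimated eigenspace be small per degree of freedom. It is mild, but it does not follow from their hypotheses.

\begin{exa}[The original statement needs a further condition]\label{exa:variance}
Let $4$ divide $n$, and let $\one,u_1,u_2,u_3\in\{\pm1\}^n$ be orthogonal, where $\one$ is the all-one vector. Take $p=1$, $K=2$, $\omega=1$ and
\[
P=\tfrac12\one\one^T+\tfrac14u_1u_1^T,\quad \hat P=\tfrac12\one\one^T+\tfrac14u_2u_2^T,\quad
X=(\one+u_3)/\sqrt2,\quad \mu=\alpha=u_1 .
\]
Then $r=0$, $s=1$, $\sigma_1=1/\sqrt2$, $\Theta=1$ and $\tau_n=0$, and the left side of \eqref{eq:contrast} is $1$. All the original hypotheses hold for $n\ge12$. However, $\hat H$ projects onto the span of $\one,u_2,u_3$, which is orthogonal to $\mu$. Hence $T_n^0$ is standard normal, $\hat\sigma^2\to\sigma^2+1$ in probability, and $T_n\tod\mathcal N(0,\sigma^2/(\sigma^2+1))$.
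\end{exa}

The reason is that $\tau_n$ need not detect errors in eigenvectors orthogonal to $\col(X)$. In the original proof, the step that fails is the bound on the sixth term in Lemma~3. When $\col(W)$ has no such directions, that is, when $K=r+s$, the problem disappears. In general it can only make the confidence intervals conservative.

\begin{coro}[Inference without a condition on $\alpha$]\label{coro:original}
Suppose the hypotheses of Theorem~\ref{thm:main} hold and $\nu\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:original} holds and $K=r+s$, then $T_n\tod\mathcal N(0,1)$.
\item In all cases $\liminf_n\p(|T_n|\le t)\ge2\Phi(t)-1$ for every $t>0$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{coro}

\section{Projection perturbation and inference for random networks}\label{sec:random}

We now let $\hat P$ be the adjacency matrix $A$ of an inhomogeneous Erd\H os--R\'enyi graph with mean $P$.

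\begin{ass}[Random network with an eigenvalue gap]\label{ass:gap}
The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli$(P_{ij})$ variables, independent of $\epsilon$. With $d=n\max_{ij}P_{ij}\ge\log n$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $P$ satisfy $\lambda_K-\lambda_{K+1}\ge\rho'd$ for a constant $\rho'>0$.
\end{ass}

\subsection{Concentration of the estimated projection}

Theorem~4 of \citet{leli} states that $\|\Delta v\|\le2\sqrt{K\log n}/d$ with high probability for each fixed unit vector $v$, and their Corollary~2 deduces \eqref{eq:original} from it. The proof replaces two mutually transposed first-order terms by twice one of them. The omitted term can be of order $d^{-1/2}$, even in the simplest model.

\begin{prop}[Lower bound for the one-sided error]\label{prop:lower}
Let $P=(d/n)\one\one^T$ with $\log n\le d\le n/2$, and let $K=1$ and $w=\one/\sqrt n$. Then $\|\Delta w\|\ge1/(2\sqrt d)$ with probability tending to one.
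\end{prop}

This contradicts the stated bound whenever $d/\log n\to\infty$. If $X$ contains an intercept, it also gives $\tau_n\ge(2n)^{-1/2}$, so \eqref{eq:original} fails throughout this range of degrees. The rate $1/d$ is correct, however, when $\Delta$ is tested against a fixed vector on both sides.

\begin{thm}[Concentration of bilinear forms]\label{thm:bilinear}
Under Assumption~\ref{ass:gap} there is a constant $C$, depending only on $\rho'$, with the following property. For fixed $x,y\in\bR^n$ and $t\ge1$, with probability at least $1-n^{-3}-2e^{-t^2}$,
\[
\|\Delta\|\le C/\sqrt d\qquad\text{and}\qquad |x^T\Delta y|\le Ct\,\|x\|\|y\|/d .
\]
\end{thm}

\subsection{Validity of inference}

To first order, the bias of $\omega^T\hat\beta$ is a sum of two such bilinear forms. This leads to the following result.

\begin{thm}[Inference with the adjacency matrix]\label{thm:adjacency}
Let $\hat P=A$ and $K\le n/2$. Suppose Assumptions~\ref{ass:scale}, \ref{ass:design} and~\ref{ass:gap} and condition \eqref{eq:contrast} hold, and that
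\begin{equation}\label{eq:degree}
d\kappa^3/\sqrt{np}\to\infty .
\end{equation}
Then $T_n\tod\mathcal N(0,1)$. More precisely, let $t_n\to\infty$ with $t_n=o(d\kappa^3/\sqrt{np})$. Then $\sup_t|\p(T_n\le t\mid A)-\Phi(t)|\to0$ uniformly over a set of networks of probability $1-O(n^{-3}+e^{-t_n^2})$.
\end{thm}

The degree condition in Corollary~2 of \citet{leli} is
\[
d\min\{(1-\sigma_{r+1})^3,\sigma_{r+s}^3\}/\sqrt{Knp\log n}\to\infty .
\]
It implies \eqref{eq:degree} and $K=o(n)$, and it permits $t_n=\sqrt{3\log n}$. Theorem~\ref{thm:adjacency} thus gives their inferential conclusion in the whole range they claimed, with exceptional probability $O(n^{-3})$. For fixed $p$ and $\kappa$ it needs only $d/\sqrt n\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Inference for covariate effects in the network subspace model is governed by one residual Gram matrix. Working with this matrix shortens the proof, weakens the perturbation assumption, and shows exactly when the estimated variance may be used. We have not revisited the other results of \citet{leli}, which include the test for network effects and the Laplacian and block model versions of the method. The explicit leading bias term in \eqref{eq:refined} may be a useful starting point for bias correction below degree $\sqrt n$.

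\appendix

\section{Proofs for generic inference}\label{app:main}

We use Weyl's inequality: the ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
\textbf{The Gram matrix.} Put
\[
B=(I-\hat\Pi)Z,\qquad \hat G=B^TB,\qquad G=Z^T(I-\Pi)Z,\qquad D=G-\hat G=Z^T\Delta Z .
\]
The eigenpairs of $G$ are $(1-\sigma_i^2,U_i)$, and those of $\hat G$ are $(1-\hat\sigma_i^2,\hat U_i)$. Since $\|D\|\le\eta_n\le\kappa/2$, Weyl's inequality gives
\begin{equation}\label{eq:weyl}
1-\hat\sigma_i^2\le\eta_n\le1/2\quad(i\le r),\qquad 1-\hat\sigma_i^2\ge\kappa/2\quad(i>r).
\end{equation}
Define
\[
\hat N=\hat U_{1:r}\hat U_{1:r}^T,\qquad \hat F=\sum_{i=r+1}^p\frac{\hat U_i\hat U_i^T}{1-\hat\sigma_i^2},
\]
and define $N$ and $F$ in the same way without hats. Then $\hat F\hat G=I-\hat N$ and $GF=I-N$. Also $\|\hat F\|\le2/\kappa$, $\|F\|=1/\kappa$ and $\|\hat N\hat G\|\le\eta_n$. Hence
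\begin{equation}\label{eq:key}
\|\hat N(I-N)\|=\|\hat N(\hat G+D)F\|\le2\eta_n/\kappa .
\end{equation}

\smallskip\noindent\textbf{Closed forms.} From $\hat Z^T\breve W=\hat\Sigma$ we get $\hat\Pi\hat Z_i=\hat\sigma_i\breve W_i$, read as $0$ for $i>K$. So for $i>r$ the vector $B\hat U_i=\hat Z_i-\hat\sigma_i\breve W_i$ lies in $\col(\hat M)$. It is orthogonal to every column of $\hat M$ except $\hat Z_i$, with which its inner product is $1-\hat\sigma_i^2>0$. Thus $\hat M$ has full column rank, and the coefficient of $\hat Z_i$ in the regression of a vector $y$ on $\hat M$ is $(B\hat U_i)^Ty/(1-\hat\sigma_i^2)$. The vectors $B\hat U_i$ and $\breve W_j$ with $i,j>r$ form an orthogonal basis of $\col(\hat M)$, and $\hat Z_{1:r}^T\hat M=0$. Therefore
\begin{equation}\label{eq:closed}
\PC=Z\hat FB^T,\qquad
\hat H=Z\hat NZ^T+(\hat\Pi-\breve W_{1:r}\breve W_{1:r}^T)+B\hat FB^T,
\end{equation}
and $\hat H$ is an orthogonal projection of rank $p+K-r$ whose range contains $\col(X)$.

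Write $\tilde X\Theta\omega=Za$, $X\beta=Zb$ and $m=\xi+\alpha$, and put $h=B\hat Fa$. By \eqref{eq:closed},
\[
\sqrt n\,\omega^T\hat\beta=h^TY,\qquad \sqrt n\,\omega^T\beta=a^Tb,\qquad v_n=\|h\| .
\]
Since $\hat Hh=h$ and $Y$ is Gaussian, $h^TY$ is independent of $(I-\hat H)Y$, and hence of $\hat\sigma$.

The matrix $ZNZ^T$ is the orthogonal projection onto $\rcal$, so \eqref{eq:ident} gives $Nb=0$ and $NZ^T\alpha=0$. It follows that $\kappa\|b\|^2\le b^TGb=\|(I-\Pi)\mu\|^2\le\|\mu\|^2$. We also have $\|\alpha\|\le\|m\|\le\|\mu\|+\|b\|$ and $\|a\|^2=\omega^T\Theta\omega$. In summary,
\begin{equation}\label{eq:sizes}
\|a\|\le\rho^{-1/2},\qquad \max\{\|b\|,\|m\|,\|\alpha\|\}\le2C_0\sqrt{np/\kappa}.
\end{equation}

\smallskip\noindent\textbf{Part (a).} As $\mu=Zb+m$ and $\Pi m=m$, we have $B^T\mu=\hat Gb-Z^T\Delta m$. The scaled bias is therefore exactly
\begin{equation}\label{eq:bias}
h^T\mu-a^Tb=-a^T\hat Nb-a^T\hat FZ^T\Delta m .
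\end{equation}
By \eqref{eq:key} and $b=(I-N)b$, its absolute value is at most $(2\eta_n/\kappa)\|a\|(\|b\|+\|m\|)$. This is $O(\delta_n)$ by \eqref{eq:sizes}.

\smallskip\noindent\textbf{Part (b).} We have $\|h\|^2=a^T\hat Fa\ge\|(I-\hat N)a\|^2$. By \eqref{eq:key},
\[
\|h\|\ge\|(I-N)(I-\hat N)a\|\ge\|(I-N)a\|-2\eta_n\|a\|/\kappa,
\]
and $\|(I-N)a\|=\|\tilde Z_{(r+1):p}^T\tilde X\Theta\omega\|$.

\smallskip\noindent\textbf{Part (c).} Since $\mu-\alpha\in\col(X)$, we have $\|(I-\hat H)\mu\|^2=\alpha^T(I-\hat H)\alpha$. By \eqref{eq:closed} and $B^T\alpha=-Z^T\Delta\alpha$,
\[
\|(I-\hat H)\mu\|^2-\|(I-\hat\Pi)\alpha\|^2
=\|\breve W_{1:r}^T\alpha\|^2-\|\hat NZ^T\alpha\|^2-\|\hat F^{1/2}Z^T\Delta\alpha\|^2 .
\]
The last two norms are at most $2\eta_n\|\alpha\|/\kappa=O(\delta_n)$, by \eqref{eq:key} with $NZ^T\alpha=0$ and by $\|\hat F\|\le2/\kappa$. For the first, $\hat\sigma_i\breve W_i^T\alpha=\hat Z_i^T\hat\Pi\alpha=\hat Z_i^T(\alpha+\Delta\alpha)$. With \eqref{eq:weyl} this gives
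\[
\|\breve W_{1:r}^T\alpha\|\le\sqrt2\,(\|\hat NZ^T\alpha\|+\eta_n\|\alpha\|)=O(\delta_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\eta_n/\kappa\le\delta_n\to0$, Proposition~\ref{prop:three} applies for large $n$. By (a), (b) and \eqref{eq:contrast}, $T_n^0$ is normal with variance $1$ and mean $O(\delta_n)$. This proves the first claim.

Next, $T_n=T_n^0/S$, where $S=\hat\sigma/\sigma$ is independent of $T_n^0$. The variable $\nu S^2$ is chi-squared with $\nu$ degrees of freedom and noncentrality $\zeta=\|(I-\hat H)\mu\|^2/\sigma^2$. It has mean $\nu+\zeta$ and variance $2\nu+4\zeta$, so by Chebyshev's inequality,
\begin{equation}\label{eq:S}
S^2/(1+\zeta/\nu)\to1\ \text{ in probability whenever }\ \nu+\zeta\to\infty .
\end{equation}
By (c), condition \eqref{eq:iff} says that $\nu\to\infty$ and $\zeta/\nu\to0$. It therefore gives $S\to1$ in probability, and $T_n\tod\mathcal N(0,1)$.

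Conversely, suppose $T_n\tod\mathcal N(0,1)$. Centering $T_n^0$ changes the law of $(T_n^0,S)$ by $o(1)$ in total variation. Taking characteristic functions, we get $\e\exp(-t^2/(2S^2))\to\exp(-t^2/2)$ for all $t$. The cases $t^2=2$ and $t^2=4$ show that $\exp(-1/S^2)$ has mean tending to $e^{-1}$ and variance tending to $0$. Hence $S\to1$ in probability. If $\nu+\zeta$ were bounded along a subsequence, $S$ would have a continuous limit law along a further subsequence, which is impossible. So $\nu+\zeta\to\infty$, and \eqref{eq:S} forces $\zeta/\nu\to0$ and then $\nu\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:original}]
If $K=r+s$, then $W^TZ$ has rank $K$ and its smallest nonzero singular value is $\sigma_{r+s}$. So $\alpha=\Pi Zx$ for some $x$ with $\|x\|\le\|\alpha\|/\sigma_{r+s}$. By \eqref{eq:sizes} and \eqref{eq:original},
\[
\|(I-\hat\Pi)\alpha\|=\|(I-\hat\Pi)\Delta Zx\|\le\frac{2C_0\tau_n\sqrt{np}}{\sigma_{r+s}\sqrt\kappa}\to0 .
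\]
This gives \eqref{eq:iff} and proves (i). Part (ii) holds because \eqref{eq:S} gives $\p(S\ge u)\to1$ for every $u<1$.
\end{proof}

\section{Proofs for the projection perturbation of adjacency matrices}\label{app:projection}

Let $E=A-P$ and $\ell=\lambda_K-\lambda_{K+1}$. We use three standard facts.
\begin{itemize}
\item For independent edges with $d\ge\log n$, $\|E\|\le C\sqrt d$ with probability at least $1-n^{-3}$, where $C$ is an absolute constant \citep[Theorem~5.2]{lr}. The diagonal of $E$ contributes at most $1$ to the norm.
\item If the $(K+1)$th largest eigenvalue $\hat\lambda_{K+1}$ of $A$ is below $\lambda_K$, then $\|\Delta\|\le\|E\|/(\lambda_K-\hat\lambda_{K+1})$ \citep{dk}. With Weyl's inequality and $\|\Delta\|\le1$, this gives $\|\Delta\|\le2\|E\|/\ell$ in all cases.
\item For fixed $c_{ij}$, Hoeffding's inequality gives $\p(|\sum_{i\le j}c_{ij}E_{ij}|>u)\le2\exp(-2u^2/\sum_{i\le j} c_{ij}^2)$.
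\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Let $W_\perp$ hold the remaining eigenvectors of $P$, so that $P=W\Lambda W^T+W_\perp\Lambda_\perp W_\perp^T$ with $\Lambda$ and $\Lambda_\perp$ diagonal. We examine the blocks of $\Delta$ in the basis $(W,W_\perp)$.

The identity $\hat\Pi^2=\hat\Pi$ reads $\Delta=\Pi\Delta+\Delta\Pi+\Delta^2$. So the diagonal blocks of $\Delta$ are $-W^T\Delta^2W$ and $W_\perp^T\Delta^2W_\perp$, and both have norm at most $\|\Delta\|^2$.

Since $\hat\Pi$ commutes with $A$ and $\Pi$ with $P$, we have $\Delta P-P\Delta=E\hat\Pi-\hat\Pi E$. The off-diagonal block $J=W_\perp^T\Delta W$ thus satisfies
\[
J\Lambda-\Lambda_\perp J=W_\perp^TEW+W_\perp^T(E\Delta-\Delta E)W .
\]
The equation $J\Lambda-\Lambda_\perp J=M$ has the unique solution $\mathcal S(M)=\int_0^\infty e^{u\Lambda_\perp}Me^{-u\Lambda}\,du$, as one checks entrywise \citep[see also][Section~VII.2]{bhatia}. The spectral and Frobenius norms of $\mathcal S(M)$ are at most $1/\ell$ times those of $M$. Consequently
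\begin{equation}\label{eq:linear}
\|\Delta-L(E)\|\le\|\Delta\|^2+2\|E\|\|\Delta\|/\ell\le8\|E\|^2/\ell^2,
\end{equation}
where $L(E)$ is the sum of $W_\perp\mathcal S(W_\perp^TEW)W^T$ and its transpose.

The map $L$ is linear and nonrandom, and $\|L(M)\|_F^2\le\|M\|_F^2/\ell^2\le2\sum_{i\le j}M_{ij}^2/\ell^2$ for every symmetric $M$. For unit vectors $x$ and $y$, it follows that $x^TL(E)y=\sum_{i\le j}c_{ij}E_{ij}$ with fixed coefficients satisfying $\sum c_{ij}^2\le2/\ell^2$. Hence $|x^TL(E)y|\le t/\ell$ with probability at least $1-2e^{-t^2}$. Both claims now follow from $\|E\|\le C\sqrt d$ and $\ell\ge\rho'd$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $W=w$, $\Lambda=d$ and $\Lambda_\perp=0$, so \eqref{eq:linear} gives
\[
\|\Delta w\|=\|(I-ww^T)Ew\|/d+O_P(1/d).
\]
Let $q_i=\sum_jE_{ij}$, so that $\|Ew\|^2=n^{-1}\sum_iq_i^2$. We have $\e q_i^2=d(1-d/n)\ge d/2$ and $\e q_i^4\le d+3d^2$. For $i\ne j$, the sums $q_i$ and $q_j$ share only the term $E_{ij}$, so $\mathrm{Cov}(q_i^2,q_j^2)=\mathrm{Var}(E_{ij}^2)\le d/n$. Thus $\|Ew\|^2$ has mean at least $d/2$ and variance $O(d^2/n)$. Also $\e(w^TEw)^2\le2d/n\le1$. Hence $\|(I-ww^T)Ew\|^2\ge(1/2-o_P(1))d$, and the claim follows.
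\end{proof}

\section{Inference with the adjacency matrix}\label{app:adjacency}

\begin{proof}[Proof of Theorem~\ref{thm:adjacency}]
We use the notation of Appendix~\ref{app:main}. Apply Theorem~\ref{thm:bilinear} with $t=t_n$ to the two nonrandom pairs $(ZNa,ZFb)$ and $(ZFa,m)$, and condition on a network for which both conclusions hold. All bounds below are uniform over such networks. Put $\varphi=\|\Delta\|$, so that $\eta_n\le\varphi=O(d^{-1/2})$.

By \eqref{eq:degree}, $\varphi/\kappa\to0$. So Proposition~\ref{prop:three} applies, and its part (b) gives $v_n\ge c/2$ for large $n$. Since $d\le n$, \eqref{eq:degree} also gives $p=o(n)$, and thus $\nu\ge n/3$ for large $n$. Part (c) and $\|(I-\hat\Pi)\alpha\|\le\varphi\|\alpha\|$ give
\[
\zeta=O(\varphi^2np/\kappa^3)=O\big(np/(d\kappa^3)\big)=o(n).
\]
Hence $S\to1$ in probability by \eqref{eq:S}. It remains to show that the bias \eqref{eq:bias} tends to zero.

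Since $GN=0$, we have $(I-\hat N)N=\hat F\hat GN=-\hat FDN$. Together with $\hat F\hat N=NF=0$, this gives the identities
\begin{align*}
\hat N-N&=\hat N(I-N)+\hat FDN,\\
\hat F-F&=\hat FDF-\hat F(\hat N-N)-(\hat N-N)F,\\
\hat Nb-NDFb&=\hat N\hat G(\hat N-N)Fb+(\hat N-N)DFb .
\end{align*}
The second is a form of the pseudo-inverse decomposition of \citet{wedin}, and is checked by expanding $\hat F(G-\hat G)F$. The third follows from $b=(\hat G+D)Fb$. By \eqref{eq:key}, the three norms are in turn $O(\varphi/\kappa)$, $O(\varphi/\kappa^2)$ and $O(\varphi^2\|b\|/\kappa^2)$. Substituting into \eqref{eq:bias} and using \eqref{eq:sizes},
\begin{equation}\label{eq:refined}
h^T\mu-a^Tb=-(ZNa)^T\Delta(ZFb)-(ZFa)^T\Delta m+O\big(\varphi^2\sqrt{np}/\kappa^{5/2}\big).
\end{equation}
Each bilinear form is $O(t_n\sqrt{np}/(d\kappa^{3/2}))$, and the remainder is $O(\sqrt{np}/(d\kappa^{5/2}))$. Both tend to zero. So, given $A$, the statistic $T_n^0$ is normal with variance $1$ and vanishing mean, and $T_n=T_n^0/S\tod\mathcal N(0,1)$. The excluded networks have probability at most $2n^{-3}+4e^{-t_n^2}\to0$, so the convergence also holds unconditionally.
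\end{proof}

\end{document}
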